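# How Many Labels Does Significance Analysis Need? Exact Power Limits for Two Spherical Gaussian Classes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Qiao proposed SigPal to test whether partially labeled, high-dimensional data come from a single Gaussian distribution. We determine how much any test can gain by using the labeled and unlabeled data together. The null hypothesis is an arbitrary Gaussian with independent labels. The alternative consists of two equally likely Gaussian classes with a common spherical covariance. Of the $n$ observations, $k$ are labeled, chosen independently of the data, and the dimension satisfies $d\ge n\to\infty$.

We compute the limiting maximin power for every $k$, except within $O(n^{-1/3})$ of the spectral threshold, where we find the order of the number of labels needed. As the signal crosses the threshold, this number falls from $n^{1/2}$ through $n^{1/3}$ towards $n^{1/4}$, and then to zero. A combined test can be consistent while labeled-only and label-free tests are both powerless if and only if $n^{1/4}\ll k\ll n^{1/2}$. The detectable distance between the classes, however, improves on the better of those two approaches by a factor of at most $2^{1/4}$, and this constant is attained.

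## 1 Introduction

When labels are expensive, a data set often has many observations and few labels. Lu and Qiao (2015) asked how to test, from such data, whether the classes exist at all. A two-sample test wastes the unlabeled observations, and a test for clusters wastes the labels. Their procedure, SigPal, uses both. They support it by simulations and by a consistency theorem for fixed sample size, in which the total noise variance is negligible next to the squared distance between the means. This leaves open how large the benefit of combining the two sources can be.

We answer this question for two equally likely classes $N(\mu_0\pm\mu,\sigma^2I_d)$ with $d\ge n\to\infty$. The dimension may grow arbitrarily fast. Our bounds hold for every test that keeps its level under all Gaussian distributions, and they are attained by explicit tests with exact level.

An example shows the main effect. Suppose that $|\mu|^2/\sigma^2=\sqrt{d/n}$ and that about $n^{0.4}$ observations are labeled. From the labeled observations alone, no test can guarantee a limiting power above its level. The same is true of all $n$ observations without their labels. Yet a test that uses both has power tending to one. With $n^{0.3}$ labels, every test is again powerless.

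Most earlier theory for partially labeled Gaussian mixtures concerns classification. Lelarge and Miolane (2019) computed the Bayes risk when a fixed fraction of the labels is known, and observed that unlabeled data help most near the spectral threshold. Țifrea et al. (2023) showed, for spherical mixtures and under sample-size conditions, that semi-supervised learning cannot improve on both the supervised and the unsupervised risk rates. Azar and Nadler (2024) found computational benefits for sparse means. Lee, Shekhar and Kim (2026) use unlabeled covariates in a different two-sample problem. These results do not determine the best power against the null hypothesis of SigPal.

The closest work in technique is that of Du and Huang (2026) on the critical Sherrington–Kirkpatrick model. They divide the partition function on the cube by that on the sphere, and reduce the second moment of the ratio to a one-dimensional overlap integral. We borrow this comparison. They also prove that the critical overlap has order $n^{-1/3}$, and their Remark 2.4 notes that the comparison works for overlaps below $n^{-1/4}$. The label-free case $k=0$ serves here only as a benchmark. Our contribution is the dependence on the number of labels, with exact constants on both sides of the threshold.

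Section 2 reviews the two benchmarks. Section 3 gives the hypotheses and the tests, Section 4 states the results, and Section 5 concludes. The proofs are in the appendix.

## 2 Labeled-Only Tests and Label-Free Tests

### 2.1 Labeled-Only Tests

DiProPerm (Wei et al., 2016) and the tests of Bai and Saranadasa (1996) and Chen and Qin (2010) need a label for each observation. With $k$ labeled observations from our model, the last two have asymptotic power
$$\Phi\big(k|\mu|^2/(\sigma^2\sqrt{2d})-z_\alpha\big),$$
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Label-Free Tests

SigClust (Liu et al., 2008) tests for a single Gaussian without labels. Chakravarti, Balakrishnan and Wasserman (2019) studied its power in fixed dimension. Verzelen and Arias-Castro (2017) obtained minimax rates for mixture detection.

The natural scale for this problem is the *signal index*
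$$\kappa|\mu|^2/\sigma^2,\qquad \kappa=\sqrt{n/d}.$$
The first principal component separates from the noise when the index exceeds $1$ (Baik, Ben Arous and Péché, 2005; Paul, 2007). At index $p>1$, the top eigenvalue of the Gram matrix and the squared correlation of its eigenvector with the classes are approximately
$$\lambda(p)=n+d+\sqrt{nd}\,(p+1/p)=d(1+\kappa p)(1+\kappa/p),\qquad q(p)=\frac{p-1/p}{p+\kappa}.$$
Banks et al. (2018) and Perry et al. (2018) give lower bounds for testing against pure noise. The null hypothesis of SigClust and SigPal is larger, since it includes elongated Gaussians that produce the same top eigenvalue as a mixture.

## 3 Significance Analysis with Few Labels

### 3.1 Background and Hypotheses

Let $y_1,\dots,y_n$ be independent uniform signs. We observe the $n\times d$ matrix $X$ with rows $x_i$, and the labels $y_1,\dots,y_k$. For $\ell>0$, the hypotheses are:

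- $H_0$: the $x_i$ are i.i.d. $N(\mu_0,\Sigma)$ and independent of the labels, for some $\mu_0$ and some positive definite $\Sigma$.
- $H_1(\ell)$: $x_i=\mu_0+y_i\mu+\sigma\varepsilon_i$, with independent $\varepsilon_i\sim N(0,I_d)$, for some $\mu_0,\mu,\sigma$ with signal index at least $\ell$.

Fix $\alpha\in(0,1)$. The maximin power is
$$\operatorname{Pow}(k,\ell)=\sup_\psi\ \inf_{H_1(\ell)}\mathbb E\psi,$$
where $\psi$ ranges over randomized tests of level $\alpha$ under all of $H_0$. It is at least $\alpha$ and is nondecreasing in $k$ and $\ell$. Write $\operatorname{Pow}_{\rm unl}=\operatorname{Pow}(0,\ell)$. Write $\operatorname{Pow}_{\rm lab}$ for the maximin power of tests that see only the $k$ labeled observations.

### 3.2 Proposed Method

Let $N=n-1$, and let the columns of $U\in\mathbb R^{n\times N}$ be an orthonormal basis of $\mathbf 1^\perp$. Put $G=U^\top XX^\top U$. Let $w$ be the unit vector along $U^\top(y_1,\dots,y_k,0,\dots,0)^\top$, or any fixed unit vector if this vanishes. For a symmetric matrix $A$, define
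$$A_0=A-\frac{\operatorname{tr}A}{N}I,\qquad T(A)=\frac{N\,w^\top A_0w}{\sqrt2\,\|A_0\|_F}.$$
Let $\hat u\in\mathbf 1^\perp$ be the unit vector of first principal component scores. Define
$$T_1=\sqrt{\frac nk}\,\Big|\sum_{i\le k}y_i\hat u_i\Big|,\qquad T_2=\sqrt{\frac n{24}}\Big(3-n\sum_{i\le n}\hat u_i^4\Big),$$
omitting $T_1$ if $k=0$. Finally, put
$$s=\frac{k\ell}{\sqrt{2n(1-\ell^2)}}\quad(\ell<1),\qquad s_1=\sqrt{k\,q(\ell)},\quad s_2=\sqrt{n/6}\;q(\ell)^2\quad(\ell>1).$$

**Algorithm 1.**

1. **Statistic.** Choose one of the following, according to the target index $\ell$.
   - (A) If $\ell$ is near $0$, discard the unlabeled rows and use $T(G)$.
   - (B) For other $\ell<1$, use $T((\hat\lambda I-G)^{-1})$, where $\hat\lambda=\lambda_{\max}(G)\,\lambda(1/\ell)/\lambda(1)$.
   - (C) For $\ell>1$, use $\log\cosh(s_1T_1)+s_2T_2$.
2. **Rotation.** Keep the labels fixed and replace $U^\top X$ by $OU^\top X$, where $O$ is a uniformly random orthogonal matrix.
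3. **Testing.** Reject if the observed statistic exceeds the upper $\alpha$ quantile of its rotated values.

This is a rotation test (Langsrud, 2005). Under $H_0$ the rows of $U^\top X$ are i.i.d. $N(0,\Sigma)$, so the rotation preserves their law. The level is therefore exact, and no eigenvalues of $\Sigma$ need to be estimated. In case (B), we spend a small part of the level on a second test based on $T_1$, which covers signals above the threshold.

## 4 Theoretical Property

Throughout, $0\le k\le n\le d$ and $n\to\infty$, while $k$, $d$ and $\ell$ may depend on $n$.

Let $Z_1,Z_2$ be independent standard normal variables. Let $\Pi_\alpha(s_1,s_2)$ be the power of the Neyman–Pearson test of $(|Z_1|,Z_2)$ against $(|Z_1+s_1|,Z_2+s_2)$. This function is continuous, equals $\alpha$ only at the origin, and tends to $1$ as $s_1+s_2\to\infty$.

**Theorem 1.** *Consider the model of Section 3.1.*

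1. *If $n^{1/3}(1-\ell)\to+\infty$, then $\operatorname{Pow}(k,\ell)=\Phi(s-z_\alpha)+o(1)$.*
2. *If $n^{1/3}(\ell-1)\to+\infty$, then $\operatorname{Pow}(k,\ell)=\Pi_\alpha(s_1,s_2)+o(1)$.*
3. *If $n^{1/3}|\ell-1|$ is bounded, then $\operatorname{Pow}(k,\ell)\to\alpha$ when $k\ll n^{1/3}$, and $\operatorname{Pow}(k,\ell)\to1$ when $k\gg n^{1/3}$.*

The table gives the resulting numbers of labels. The power tends to $\alpha$ when $k$ is of smaller order than the entry, and to $1$ when it is of larger order. For comparison, a labeled-only test needs order $\sqrt n/\ell$ labels when $\ell$ is bounded.

| Signal index | Labels needed |
|---|---|
| $1-\ell\gg n^{-1/3}$ | $\sqrt{n(1-\ell^2)}/\ell$ |
| $\ell=1+O(n^{-1/3})$ | $n^{1/3}$ |
| $n^{-1/3}\ll\ell-1\ll n^{-1/4}$ | $1/(\ell-1)$ |
| $\ell-1\gg n^{-1/4}$ | none |

The next theorem identifies exactly when both sources of information are indispensable.

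**Theorem 2.** *In the same model, fix sequences $k$ and $d$. There is a sequence $\ell$ with*
$$\operatorname{Pow}_{\rm lab}\to\alpha,\qquad \operatorname{Pow}_{\rm unl}\to\alpha,\qquad \operatorname{Pow}(k,\ell)\to1$$
*if and only if $n^{1/4}\ll k\ll n^{1/2}$. If $k=O(n^{1/4})$ or $\liminf k/\sqrt n>0$, the first two limits force $\operatorname{Pow}(k,\ell)\to\alpha$.*

The saving in labels can thus be polynomial, but it occurs in a narrow range of signals. On the scale of the distance between the classes, the gain is modest. Fix a target power $\gamma\in(\alpha,1)$ and put $z=z_\alpha+\Phi^{-1}(\gamma)$. The detectable value of $|\mu|/\sigma$ is
$$r(n,k)=\inf\{r:\operatorname{Pow}(k,\kappa r^2)\ge\gamma\}.$$

**Theorem 3.** *In the same model,*
$$r(n,k)^4=(1+o(1))\,\frac{d}{n+k^2/(2z^2)}.$$
*In particular, if $k\to\infty$, then*
$$\min\{r(n,0),\,r(k,k)\}\le(2^{1/4}+o(1))\,r(n,k),$$
*with asymptotic equality when $k\sim z\sqrt{2n}$.*

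At level $0.05$ and power $0.8$, the labels enter this formula like about $k^2/12.4$ extra observations. These limits apply to SigPal under any calibration that keeps its level over $H_0$, whatever method assigns the missing labels.

## 5 Conclusion

For balanced spherical classes with $d\ge n\to\infty$, unlabeled data can reduce the number of labels needed almost to its square root before making labels unnecessary. Combining the two sources improves the detectable distance by a factor of at most $2^{1/4}$.

The results are asymptotic, and the tests are tuned to a target index. In the critical window we have found the order of the number of labels but not the limiting power. We have not treated unequal class proportions, non-spherical alternatives, or labels chosen after seeing the data.

## Appendix. Technical Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C$ for constants that may change. Put $\zeta(p)=p+1/p$.

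Call a deterministic sequence $p$ *regular* if it is bounded and $\eta=p-1$ satisfies $n^{1/3}\eta\to+\infty$. Then $q(p)\asymp\eta$ and $\zeta(p)-2\asymp\eta^2$. For small fixed $\delta>0$, the sequences $1+\delta\eta$ and $p\pm\delta\eta$ are also regular.

### A.1 Spectral estimates

Say that $X$ is *spiked along a unit vector $u$ with strength $t$* if the following holds in an orthonormal basis of $\mathbb R^n$ starting with $u$. The first row has squared length $a^2=d(1+\kappa t)$, and the other rows form an independent standard Gaussian matrix $Z$. After a rotation of $\mathbb R^d$, the first row is $ae_1^\top$. Call this matrix $X_t$.

Let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of
$$W=\frac{XX^\top-(n+d)I}{\sqrt{nd}}.$$
Let $\hat q$ be the squared inner product of $u$ with the top eigenvector. We need estimates for all $d\ge n$, with $n^{1/3}\eta$ diverging arbitrarily slowly, so we prove them here.

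**Lemma 1.** *If $p$ is regular, then $X_p$ satisfies $\omega_1=\zeta(p)+o_P(\eta^2)$.*

*Proof.* We show that $\mathbb E\big|\|X_p\|-\sqrt{\lambda(p)}\big|\le C\sqrt\eta$. This gives $\omega_1-\zeta(p)=O_P(\sqrt{\eta/n})=o_P(\eta^2)$.

*Upper bound.* We have
$$\|X_p\|=\max_{|x|\le1,\ |v|=1}\big\{a\sqrt{1-|x|^2}\,v_1+x^\top Zv\big\}.$$
Replace $x^\top Zv$ by $g^\top x+|x|\,h^\top v$, with independent standard Gaussian vectors $g$ and $h$. The variance of each increment increases by
$$(|x|-|x'|)^2+2(|x||x'|-x^\top x')(1-v^\top v')\ge0.$$
The means are unchanged, so by the Sudakov–Fernique inequality the expected maximum does not decrease. With $r=1-|x|^2$, the new maximum is
$$\max_{0\le r\le1}\big\{|a\sqrt r\,e_1+\sqrt{1-r}\,h|+\sqrt{1-r}\,|g|\big\}.$$
The square of the first term is
$$d(1+\kappa pr)+(1-r)(|h|^2-d)+2a\sqrt{r(1-r)}\,h_1.$$
By concavity of the square root, the expression in braces is at most $f(r)+D+C\sqrt r\,V$, where
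$$f(r)=\sqrt{d(1+\kappa pr)}+\sqrt{n(1-r)},\qquad D=\frac{|h|^2-d}{2\sqrt d}+|g|-\sqrt n,$$
$$V=\frac{\big||h|^2-d\big|}{\sqrt d}+|h_1|+\big||g|-\sqrt n\big|.$$
Here $\mathbb ED\le0$ and $\mathbb EV^2\le C$.

With $q=q(p)$, direct calculation gives $f'(q)=0$, $f(q)=\sqrt{\lambda(p)}$ and $f''\le-\sqrt n/4$. Since $\sqrt r\le\sqrt q+\sqrt{|r-q|}$, the maximum is at most
$$\sqrt{\lambda(p)}+D+C\sqrt q\,V+Cn^{-1/6}V^{4/3}.$$
Hence $\mathbb E\|X_p\|\le\sqrt{\lambda(p)}+C\sqrt\eta$.

*Lower bound.* We use a test vector, as in Ledoux and Rider (2010). Successive orthogonal transformations (Silverstein, 1985) reduce $X_p$ to a lower bidiagonal $n\times n$ matrix $B$ with independent entries. Its diagonal is $a,\chi_{d-1},\dots,\chi_{d-n+1}$, and its subdiagonal is $\chi_{n-1},\dots,\chi_1$. Let $\bar B$ have these chi variables replaced by $\sqrt d$ and $\sqrt n$, respectively.

Take the unit vector with $v_j\propto p^{-j}$. Then $v_1^2\le C\eta$, $\sum j^2v_j^2\le C\eta^{-2}$, $v_n^2\le p^{2-2n}$, and
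$$|\bar Bv|^2=\lambda(p)-(n+\sqrt{nd}/p)\,v_n^2.$$
The bounds $\sqrt{m-1}\le\mathbb E\chi_m\le\sqrt m$ give $|(\mathbb EB-\bar B)v|\le C/(\eta\sqrt n)\le C\sqrt\eta$. By Jensen's inequality, $Y=|Bv|$ satisfies
$$\mathbb EY\ge\sqrt{\lambda(p)}-2\sqrt n\,v_n^2-C\sqrt\eta\ge\sqrt{\lambda(p)}-C\sqrt\eta.$$
As a function of the Gaussian vectors defining the chi variables, $Y$ is $\sqrt2v_1$-Lipschitz. Thus $\operatorname{Var}Y\le C\eta$. Since $Y\le\|X_p\|$,
$$\mathbb E\big|\|X_p\|-\sqrt{\lambda(p)}\big|\le\mathbb E(\|X_p\|-Y)+\mathbb E\big|Y-\sqrt{\lambda(p)}\big|\le C\sqrt\eta.\qquad\square$$

**Lemma 2.** *Let $p$ be regular, let $X$ be spiked with a possibly random strength $\hat t$, and let $\hat\zeta=\zeta(p)+o_P(\eta^2)$.*

*(a) Always $\omega_2=2+o_P(\eta^2)$. If $\hat t\le1+o_P(\eta)$, then $\omega_1=2+o_P(\eta^2)$. If $\hat t=p+o_P(\eta)$, then $\omega_1=\zeta(p)+o_P(\eta^2)$.*

*(b) If $\hat t\ge p-o_P(\eta)$, then $\hat q/q(p)\ge1-o_P(1)$. If $\hat t=p+o_P(\eta)$, then $\hat q/q(p)=1+o_P(1)$.*

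*(c) With sums over $i\ge2$, or over $i\ge3$,*
$$\frac1n\sum\frac1{\hat\zeta-\omega_i}=\frac1{p+\kappa}+o_P(\eta),\qquad \frac1n\sum\frac1{(\hat\zeta-\omega_i)^2}=\frac{p^2(1+o_P(1))}{(p+\kappa)^2(p^2-1)}.$$

*(d) If $\hat t\le1+o_P(\eta)$, then (c) also holds with sums over all $i$, and*
$$u^\top(\hat\zeta I-W)^{-1}u=\frac{p\,(1+o_P(1))}{(p+\kappa)(p-\hat t)}.$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of $ZZ^\top$, and put $\nu_i=(\lambda_i-n-d)/\sqrt{nd}$. Theorem 1.4 of Ramírez, Rider and Virág (2011) gives joint convergence in law of the scaled top Wishart eigenvalues for arbitrary $d\ge n\to\infty$. We use only its consequence
$$\nu_1,\nu_2=2+O_P(n^{-2/3}).$$
Interlacing gives $\omega_i\ge\nu_i\ge\omega_{i+1}$.

(a) The value $\omega_1(t)$ for $X_t$ is continuous and nondecreasing in $t$. Use interlacing, apply Lemma 1 at $1+\delta\eta$ and $p\pm\delta\eta$, and let $\delta\downarrow0$.

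(b) The function
$$\log\|X_t\|^2=\max_{|v|=1}\log(a^2v_1^2+|Zv|^2)$$
is convex in $\log a^2$, with derivative $\hat q$. Also $d\log\lambda(p)/d\log(1+\kappa p)=q(p)$. By Lemma 1, its difference quotients between the strengths $p\pm\delta\eta$ and $p\pm2\delta\eta$ are $q(p)+O(\delta\eta)+o_P(\eta)$. Convexity gives both claims.

(c) and (d). By Lemma 1 and continuity, with probability tending to one there is $\hat p=p+o_P(\eta)$ with $\omega_1(\hat p)=\hat\zeta>\nu_1$. Put
$$\hat\lambda=n+d+\sqrt{nd}\,\hat\zeta,\qquad\Gamma=(Ze_1)^\top(\hat\lambda I-ZZ^\top)^{-1}Ze_1.$$
The Schur complement of the lower block of $\hat\lambda I-X_tX_t^\top$ is $\hat\lambda-d(1+\kappa t)(1+\Gamma)$. It vanishes at $t=\hat p$. Hence
$$\Gamma=\kappa/p+o_P(\kappa\eta),\qquad u^\top(\hat\zeta I-W)^{-1}u=\frac1{(1+\Gamma)(\hat p-\hat t)}\quad\text{if }\hat t<\hat p.$$
This proves the formula in (d).

Now take $\hat\zeta=\zeta(p)$. The right singular vectors of $Z$ are uniform and independent of its singular values. We may therefore write
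$$\Gamma=\sum_{i<n}\frac{\lambda_i}{\lambda(p)-\lambda_i}\,\frac{\xi_i^2}{|\xi|^2},$$
with $\xi\sim N(0,I_d)$ independent of the $\lambda_i$. Use $|\xi|^2=d(1+O_P(n^{-1/2}))$, $\sum_{i<n}\xi_i^2=n+O_P(\sqrt n)$ and
$$\frac{\lambda_i}{\lambda(p)-\lambda_i}=\frac{\lambda(p)}{\kappa d\,(\zeta(p)-\nu_i)}-1.$$
The estimate of $\Gamma$ becomes
$$Y:=\frac1n\sum_{i<n}\frac{\xi_i^2}{\zeta(p)-\nu_i}-\frac1{p+\kappa}=o_P(\eta).$$

Given the $\nu_i$, the variable $Y$ is a Gaussian polynomial of degree two, so $\|Y\|_4\le3\|Y\|_2$. By the Paley–Zygmund inequality, $|Y|\ge\frac12|\mathbb E(Y\mid\nu)|$ with conditional probability bounded below. Therefore $\mathbb E(Y\mid\nu)=o_P(\eta)$. In other words, $m(x)=n^{-1}\sum(x-\nu_i)^{-1}$ satisfies
$$m(\zeta(p))=(p+\kappa)^{-1}+o_P(\eta).$$

Apply this at $p\pm\delta\eta$ and $p\pm2\delta\eta$. Since $m$ is decreasing and convex to the right of $\nu_1$, we obtain, for random $\hat\zeta$,
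$$m(\hat\zeta)=\frac1{p+\kappa}+o_P(\eta),\qquad -m'(\hat\zeta)=\frac{1+o_P(1)}{(p+\kappa)^2\zeta'(p)}.$$
By interlacing and (a), the sums in (c) and (d) differ from these by $O_P(n^{-1}\eta^{-2})$ and $O_P(n^{-1}\eta^{-4})$, respectively. Both errors are negligible because $n\eta^3\to\infty$. $\square$

### A.2 Power of the tests

The proof of Theorem 1 reduces to three cases, matching Algorithm 1.

- **(A)** $\ell\to0$, and $s$ has a finite limit.
- **(B)** $p=1/\ell$ is regular, and $s$ has a finite limit. Here $k=O(\sqrt{n\eta})$.
- **(C)** $p=\ell$ is regular, and $s_1,s_2$ have finite limits. Here $q=q(\ell)\asymp\eta=O(n^{-1/4})$ and $k=O(1/\eta)$.

We use the same letters $s,s_1,s_2$ for the limits.

**Lemma 3.** *Assume (A), (B) or (C), with limits not all zero.*

*(a) Under alternatives with index $\ell(1+O(n^{-0.4}))$, the statistic in (A) or (B) converges in law to $Z_1+s$. In case (C), $(T_1,T_2)$ converges in law to $(|Z_1+s_1|,Z_2+s_2)$.*

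*(b) The lower limit of $\operatorname{Pow}(k,\ell)$ is at least the value stated in Theorem 1.*

*Proof.* By invariance, take $\mu_0=0$ and $\sigma=1$. Consider any sequence of alternatives, with index $t$, and pass to subsequences as needed.

The rotation law of $T(A)$ is obtained by making $w$ uniform. It has mean zero and variance $N/(N+2)$, so its critical values are bounded. It is asymptotically standard normal if $\|A_0\|=o(\|A_0\|_F)$, as one sees by writing $w$ as a normalized Gaussian vector and applying Lindeberg's theorem.

*Case (A).* Here $k\to\infty$ and only labeled rows are used, so $N=k-1$. We have
$$G=ZZ^\top+\tau(wg^\top+gw^\top)+\tau^2ww^\top,$$
where $Z$ is an $N\times d$ standard Gaussian matrix, $g=Z\mu/|\mu|$, and $\tau^2=k|\mu|^2(1+o_P(1))$.

The traceless part of $ZZ^\top$ has Frobenius norm $N\sqrt d(1+o_P(1))$ and operator norm $O_P(\sqrt{Nd})$. Its quadratic form at $w$, divided by $\sqrt{2d}$, is asymptotically standard normal. The other terms have Frobenius norm $O_P(\tau^2+\tau\sqrt N)$, and they add $\tau^2(1-1/N)+O_P(\tau)$ to $w^\top G_0w$.

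If $kt/\sqrt{2n}$ is bounded, the statistic is therefore asymptotically normal with this mean and unit variance, and the critical value tends to $z_\alpha$. If $kt/\sqrt{2n}\to\infty$, the statistic tends to infinity. This proves both claims.

In the remaining cases, given $y$, the matrix $U^\top X$ is spiked along $u=U^\top y/|U^\top y|$ with strength $t+O_P((1+t)n^{-1/2})$. Its law is invariant under rotations fixing $u$. Having $N$ rows in place of $n$ changes $\kappa$ by a factor $1+O(1/n)$ and $\lambda(p)$ by $O(\sqrt{nd}/n)$. These changes are negligible in Lemma 2.

*Case (C).* By invariance, the component of $\hat u$ orthogonal to $\mathbf 1$ and $y$ has a uniform direction. Generate it by projecting a standard Gaussian vector $g$ that is independent of $(y,\hat q)$. Then $\hat u$ is proportional to
$$\sqrt{1-\hat q}\;g+\tau y+c\mathbf 1,\qquad \tau=\sqrt{\hat q}+O_P(n^{-1/2}),\quad c=O_P(n^{-1/2}).$$
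Let $m_2,m_4$ be the empirical moments of this vector. Then $m_2=1+o_P(1)$. The quantity $m_4-3m_2^2$ is a quartic form in $(\sqrt{1-\hat q},\tau,c)$. Its coefficients are within $O_P(n^{-1/2})$ of those of $-2\tau^4-2c^4$, and the coefficient of $(1-\hat q)^2$ is $n^{-1}\sum(g_i^4-6g_i^2+3)+O_P(1/n)$. Hence, whenever $k=o(n)$,
$$\begin{aligned}T_1&=(1+o_P(1))\,\big|\sqrt{k\hat q}+\sqrt{1-\hat q}\,\mathcal N_1+o_P(1)\big|,\\ T_2&=(1+o_P(1))\,\big(\sqrt{n/6}\;\hat q^2+\mathcal N_2+O_P(\sqrt{\hat q}+n^{-1/2})\big),\end{aligned}\tag{1}$$
where
$$\mathcal N_1=k^{-1/2}\sum_{i\le k}y_ig_i,\qquad \mathcal N_2=-(24n)^{-1/2}\sum_{i\le n}(g_i^4-6g_i^2+3).$$
This pair is independent of $\hat q$ and converges in law to $(Z_1,Z_2)$. The same calculation with $\hat q=\tau=0$ gives the rotation law. Claim (a) now follows from Lemma 2(b).

For any $t\ge\ell$, take a subsequence on which $\hat q/q$ converges in law to a variable $r\in[1,\infty]$. The test statistic converges in law to
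$$\log\cosh(s_1|Z_1+s_1\sqrt r|)+s_2(Z_2+s_2r^2),$$
read as $+\infty$ when $r=\infty$. This is stochastically smallest at $r=1$, which proves (b).

*Case (B).* Here $k\asymp\sqrt{n\eta}$. Suppose first that $\ell-o(\eta)\le t\le1+o(\eta)$. By Lemma 2(a), the matrix in the statistic is a positive multiple of $A=(\hat\zeta I-W)^{-1}$, with $\hat\zeta=\zeta(p)+o_P(\eta^2)$. Lemma 2 gives
$$\|A\|=O_P(\eta^{-2}),\qquad\|A_0\|_F^2=\frac{n(1+o_P(1))}{(p+\kappa)^2(p^2-1)},\qquad u^\top A_0u=\frac{t(1+o_P(1))}{(p+\kappa)(p-t)}.$$
In particular, $\|A_0\|=o_P(\|A_0\|_F)$.

We have $\theta=(u^\top w)^2=(k/n)(1+o_P(1))$. By invariance, we may take $w=\sqrt\theta\,u+\sqrt{1-\theta}\,\xi$, where $\xi$ is a uniform unit vector in $u^\perp$, independent of $G$ given $y$. Then
$$Nw^\top A_0w=N\theta\,u^\top A_0u+2N\sqrt{\theta(1-\theta)}\,\xi^\top Au+N(1-\theta)\,\xi^\top A_0\xi.$$
Since $|Au|^2\le\|A\|\,u^\top Au=O_P(\eta^{-3})$, the middle term is $O_P(\sqrt{k\eta^{-3}})=o_P(\|A_0\|_F)$. Restricting $A_0$ to $u^\perp$ changes its trace and Frobenius norm by $O(\|A_0\|)$. The last term, divided by $\sqrt2\|A_0\|_F$, is therefore asymptotically standard normal. So $T(A)$ is asymptotically normal with unit variance and mean
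$$\frac{kt\sqrt{p^2-1}}{\sqrt{2n}\,(p-t)}.$$
This mean increases in $t$ and tends to $s$ when $t=\ell+o(\eta)$. Claim (a) follows.

If instead $t\ge1+c\eta$ for some fixed $c>0$, Lemma 2(b) gives $k\hat q\to\infty$ in probability. By (1), $T_1\to\infty$. Reject when $T(A)$ is significant at level $\alpha-\delta$ or $T_1$ is significant at level $\delta$. The worst-case power has lower limit at least $\Phi(s-z_{\alpha-\delta})$. Letting $\delta\downarrow0$ proves (b). $\square$

### A.3 The likelihood ratio

Assume (A), (B) or (C), and fix a deterministic sequence $t=\ell(1+O(n^{-0.4}))$. Replacing $\ell$ by $t$ changes neither the case nor the limits. In this subsection we define $p,\eta,q$ from $t$. Put $\beta=\kappa t$, which is eventually at most $2$.

Let $Q$ be the law of an $n\times d$ standard Gaussian matrix $Z$. For a unit vector $u$, let $P_u$ be the law of $\sqrt\beta\,u\xi^\top+Z$, with an independent $\xi\sim N(0,I_d)$. This matrix is spiked with strength $t+O_P(n^{-1/2})$, and
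$$\varphi_u=\frac{dP_u}{dQ}=(1+\beta)^{-d/2}\exp\Big(\frac{\beta\,|X^\top u|^2}{2(1+\beta)}\Big).$$

Let $P_1$ be the law of the observed data when $u=y/\sqrt n$. Under $P_0$, the labels are independent of $X$. In case (A), $X$ has law $Q$. In cases (B) and (C), it has law $P_u$ with $u$ uniform on the sphere. Let $L=dP_1/dP_0$.

In cases (B) and (C), put $\bar\varphi=\int\varphi_u\,du$ and $f_u=\varphi_u/\bar\varphi$, where $du$ is the uniform probability measure. Then $L$ is the average of $f_{y/\sqrt n}$ over the unobserved labels. As a function of $u$,
$$f_u\propto\exp\Big(\frac{n\,u^\top Wu}{2(\kappa+1/t)}\Big)$$
is a probability density on the sphere. Let $\langle\cdot\rangle$ denote expectation over two independent draws $u,u'$ from it, and put $R=u^\top u'$. The law of $R$ depends only on the eigenvalues of $W$. Define
$$k'=\sum_{j=0}^{k-1}\frac n{n-j}=k(1+o(1)),\qquad F(x)=\cosh(k'x)\exp(nx^4/6+nx^6).$$
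Let $x_0=n^{-0.3}$ in case (B), and $x_0=\sqrt{2\eta}$ in case (C).

**Lemma 4.** *Under $P_0$,*
$$\big\langle F(R)\,\mathbf 1\{|R|\le x_0+2/n\}\big\rangle\le o_P(1)+\begin{cases}\exp\big(k^2/(2n(1-t^2))\big)&\text{in case (B)},\\ \cosh(s_1^2)\exp(s_2^2)&\text{in case (C)}.\end{cases}$$

*Proof.* Work in the eigenbasis of $W$.

*Case (B).* Since $nx_0^4\to0$, it suffices to bound $\langle\cosh k'R\rangle$. Choose $\hat\zeta>\omega_1$ so that the numbers
$$v_i=\frac{p+\kappa}{n(\hat\zeta-\omega_i)}$$
sum to one. Lemma 2 at $p\pm\delta\eta$ shows that $\hat\zeta=\zeta(p)+o_P(\eta^2)$. Hence
$$\rho^2:=\sum v_i^2=\frac{1+o_P(1)}{n(1-t^2)},\qquad v_1=O_P(1/(n\eta^2))=o_P(\rho).$$

The density $f$ is the law of $x\sim N(0,\operatorname{diag}(v_i))$ conditioned on $|x|^2=1$, a representation used by Kume and Wood (2005). Let $h$ be the density of $|x|^2$. For a monomial $x^{2j}=\prod x_i^{2j_i}$,
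$$\langle u^{2j}\rangle=\mathbb E[x^{2j}]\;h_j(1)/h(1),$$
where $h_j$ is the density of a sum of independent variables $v_i\chi^2_{1+2j_i}$. This is a convolution of $h$ with a probability law, so $h_j\le\max h$.

Monomials with an odd exponent have mean zero. Expanding the hyperbolic cosine therefore gives
$$\langle\cosh k'R\rangle\le\Big(\frac{\max h}{h(1)}\Big)^2\prod_i(1-k'^2v_i^2)^{-1/2}.$$
The characteristic function of $(|x|^2-1)/\rho$ at $\tau$ tends to $e^{-\tau^2}$. Once $v_1\le\rho/2$, its modulus is
$$\prod_i(1+4\tau^2v_i^2/\rho^2)^{-1/4}\le(1+\tau^2)^{-1}.$$
Fourier inversion gives $\max h/h(1)\to1$ in probability. Since $k'\rho=O_P(1)$ and $k'v_1=o_P(1)$, the claim follows.

*Case (C).* For $i\ge2$, put $v_i=(\kappa+1/p)/(n(\omega_1-\omega_i))$. By Lemma 2, $v_2\asymp1/(n\eta^2)$ with probability tending to one, and
$$q':=1-\sum_{i\ge3}v_i=q+o_P(\eta),\qquad \rho^2:=\sum_{i\ge3}v_i^2=\frac{1+o_P(1)}{2n\eta}.$$

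For a uniform point on the sphere, $(u_3,\dots,u_n)$ is uniform on the unit ball. Under $f$, its density relative to $N(0,\operatorname{diag}(v_3,\dots,v_n))$ is thus proportional to $J(1-S)$, where $S=\sum_{i\ge3}u_i^2$ and
$$J(r)=\mathbf 1\{r\ge0\}\,\frac1{2\pi}\int_0^{2\pi}e^{-r\sin^2\theta/(2v_2)}\,d\theta\le1.$$
Since $\rho=o_P(q)$, Chebyshev's inequality gives $0\le1-S\le2q$ with Gaussian probability at least $1/2$. On that range, $J\ge C^{-1}(1+q/v_2)^{-1/2}$. The relative density is therefore at most $C\sqrt{n\eta^3}$.

If $R\ge x$, then $\frac12\sum_{i\ge3}(u_i-u_i')^2\le1-x$. For two independent Gaussian vectors, the left side has the same law as $S$. Under that law, $\mathbb ES=1-q'$ and $\mathbb Ee^{-\tau(S-\mathbb ES)}\le e^{\tau^2\rho^2}$ for $\tau\ge0$. Chernoff's bound and symmetry give
$$\langle\mathbf 1\{|R|\ge x\}\rangle\le Cn\eta^3\exp\Big(-\frac{(x-q')^2}{4\rho^2}\Big),\qquad x\ge q'.\tag{2}$$

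For $x\ge25q$, the right side is at most $Cn\eta^3e^{-0.45n\eta x^2}$. For $25q\le x\le x_0+2/n$, we have $F(x)\le e^{0.4n\eta x^2}$, because $x^2\le(2+o(1))\eta$ and $k'x=o(n\eta x^2)$. Integrating the tail, this range contributes at most $Cn\eta^3e^{-n\eta^3/C}\to0$.

On $[0,25q]$ the function $F$ is bounded, and (2) tends to zero at $x=(1+\delta)q$. The required expectation is therefore at most $F((1+\delta)q)+o_P(1)$. Let $\delta\downarrow0$. $\square$

**Lemma 5.** *There is a random variable $0\le\tilde L\le L$ such that $\mathbb E_0\tilde L\to1$ and*
$$\limsup\mathbb E_0\tilde L^2\le\begin{cases}\exp(s^2)&\text{in cases (A) and (B)},\\ \cosh(s_1^2)\exp(s_2^2)&\text{in case (C)}.\end{cases}$$

*Proof.* Let $y,y'$ be uniform sign vectors that share their first $k$ coordinates and are otherwise independent. Put $b_k(x)=P(y^\top y'=nx)$.

*Case (A).* Take $\tilde L=L$ and $\tau^2=t^2/(1-\beta^2)$. With $g\sim N(0,1)$,
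$$\mathbb E_0L^2=\sum_xb_k(x)(1-\beta^2x^2)^{-d/2}\le\sum_xb_k(x)\,\mathbb Ee^{g\tau\sqrt n\,x}\le\mathbb Ee^{g\tau k/\sqrt n+g^2\tau^2/2}\to e^{s^2}.$$

*Cases (B) and (C).* Let $E$ be the event that $\bar\varphi\ge1/n$ and that the $o_P(1)$ term in Lemma 4 is at most a sufficiently slowly vanishing deterministic sequence. Since $P_0(\bar\varphi<1/n)\le1/n$, we have $P_0(E)\to1$. The event depends only on the eigenvalues, so $P_u(E)=P_0(E)$ for every $u$.

Following the conditioning method of Banks et al. (2018) and Perry et al. (2018), let
$$E_u=\{|X^\top u|^2\le(1+\beta)(d+\sqrt d\log n)\}.$$
Define $\tilde L$ by replacing $f_u$ with $\tilde f_u=f_u\mathbf 1_{E\cap E_u}$ in $L$. Then $\mathbb E_0\tilde L=P_u(E\cap E_u)\to1$.

By rotation invariance, $\tilde K(x)=\mathbb E_0[\tilde f_u\tilde f_{u'}]$ is an even function of $x=u^\top u'$. Counting agreements gives
$$b_k(x)=b_0(x)\prod_{j=0}^{k-1}\Big(1+\frac{nx-j}{n-j}\Big)\le b_0(x)\,e^{k'x-k(k-1)/(2n)}.$$
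Here either the product vanishes or all its factors are positive. Thus
$$\mathbb E_0\tilde L^2\le e^{-k(k-1)/(2n)}\sum_xb_0(x)\cosh(k'x)\,\tilde K(x).\tag{3}$$

*Terms with $|x|>x_0$.* Put $c=\beta x^2$. On $E_u$,
$$\varphi_u\le(1+\beta)^{-d/2}\exp\Big(\frac{(\beta-c)|X^\top u|^2}{2(1+\beta)}+\frac c2(d+\sqrt d\log n)\Big).$$
Using $\bar\varphi\ge1/n$ on $E$ and integrating under $Q$, we get
$$\tilde K(x)\le n\,e^{c(d+\sqrt d\log n)}\big[(1+c)^2-\beta^2x^2(1-x^2)^2\big]^{-d/2}.$$
The bracket is at least $1$ because $\beta\le2$. Its logarithm is therefore at least $2c-c^2-\beta^2x^2(1-x^2)^2$. Since $d\beta^2=nt^2$,
$$\tilde K(x)\le n\exp\Big(\frac{nt^2}2(x^2-x^4+x^6)+t\sqrt n\,x^2\log n\Big).$$
Also $b_0(x)\le e^{-nI(x)}$, where
$$I(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\ge\frac{x^2}2+\frac{x^4}{12}.$$
Each summand of (3) is thus at most
$$n\exp\Big(k'|x|+n\Big[\frac{t^2-1}2+o(\eta)\Big]x^2-n\Big[\frac1{12}+\frac{t^2(1-x^2)}2\Big]x^4\Big).$$

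In case (B), the exponent is at most $-n\eta x^2/C\le-n^{1/15}/C$.

In case (C), its first two terms total $(1+o(1))n\eta x^2$. For $2\eta\le x^2\le1/12$, the exponent is at most $nx^4(o(1)-1/12+x^2/2)$. For $x^2\ge1/12$, it is at most $nx^4(o(1)-1/12)$. In both ranges it is at most $-nx^4/25\le-n^{1/3}/25$.

There are at most $n+1$ terms, so their sum tends to zero in both cases.

*Terms with $|x|\le x_0$.* Put $K(x)=\mathbb E_0[f_uf_{u'}\mid\omega_1,\dots,\omega_n]$, so that $\tilde K(x)\le\mathbb E_0[\mathbf 1_EK(x)]$. We can write
$$uu^\top+u'u'^\top=(1+x)e_+e_+^\top+(1-x)e_-e_-^\top$$
with a fixed orthonormal pair $e_\pm$. It follows that $K$ is even and convex, and hence nondecreasing in $|x|$.

Let $\varrho(x)\propto(1-x^2)^{(n-3)/2}$ be the density of the inner product of two uniform unit vectors. Then $R$ has density $K\varrho$ under $\langle\cdot\rangle$.

Let $I_x$ be the interval of length $2/n$ that starts at $x$ and points away from zero, taking $I_0=[0,2/n]$. These intervals have disjoint interiors. For small $x$, we have $-\frac12\log(1-x^2)-I(x)\le x^4/6+x^6$. Stirling's formula then gives, uniformly for $|x|\le x_0$,
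$$b_0(x)\le(1+o(1))\,e^{nx^4/6+nx^6}\int_{I_x}\varrho.$$
Since $F$ and $K$ are nondecreasing in $|x|$, this part of (3) is at most
$$(1+o(1))\,e^{-k(k-1)/(2n)}\;\mathbb E_0\big[\mathbf 1_E\,\langle F(R)\mathbf 1\{|R|\le x_0+2/n\}\rangle\big].$$
Lemma 4 and the definition of $E$ finish the proof. In case (B), we use
$$\frac{k^2}{2n(1-t^2)}-\frac{k(k-1)}{2n}\to s^2.\qquad\square$$

### Proof of Theorem 1

First assume (A), (B) or (C). The lower bound on the power is Lemma 3(b), or is trivial if all limits vanish. We prove the upper bound in two steps.

*The limit of $L$.* Let $T$ be the statistic in cases (A) and (B), and the pair $(T_1,T_2)$ in case (C). The law $P_1$ is a mixture of alternatives with index $t|\xi|^2/d=t(1+O_P(n^{-1/2}))$, so Lemma 3(a) gives the limit of $T$ under $P_1$.

Under $P_0$, the data are rotation invariant and independent of the labels, and the eigenvalue estimates in the proof of Lemma 3 still apply. So $T$ has the same limit with zero shifts. Call this limit $T_\infty$. The likelihood ratio of the two limit laws is
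$$\Lambda(T)=e^{sT-s^2/2}\qquad\text{or}\qquad\Lambda(T)=\cosh(s_1T_1)\,e^{s_2T_2-(s_1^2+s_2^2)/2}.$$
The second moment of $L_\infty=\Lambda(T_\infty)$ is exactly the bound in Lemma 5.

We now argue as in small subgraph conditioning (Janson, 1995). For $h=\min(\Lambda,M)$, we have $\mathbb E_0[\tilde Lh(T)]=\mathbb E_1h(T)+o(1)$. Expanding the square gives
$$\limsup\mathbb E_0(\tilde L-h(T))^2\le\mathbb E(L_\infty-h(T_\infty))^2.$$
The right side tends to zero as $M\to\infty$. Since $\mathbb E_0|L-\tilde L|\to0$, the ratio $L$ converges in law to $L_\infty$ under $P_0$. If all limits vanish, Lemma 5 gives this directly, with $L_\infty=1$.

Hence, for each $c>0$,
$$\mathbb E_0(L-c)_+=1-\mathbb E_0\min(L,c)\to\mathbb E(L_\infty-c)_+.\tag{4}$$
The sequence $t$ was arbitrary, so (4) holds uniformly for $t\in[\ell,\ell(1+2n^{-0.4})]$.

*A prior on $H_0$.* Now randomize $t=\ell(1+n^{-0.4})|g|^2/n$, with $g\sim N(0,I_n)$. It lies in this interval with probability tending to one.

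In cases (B) and (C), the average of $P_0$ over $t$ is the law of
$$X=g\nu^\top+Z,\qquad \nu=\sqrt{\kappa\ell(1+n^{-0.4})/n}\;\xi,$$
with independent labels. Given $\nu$, the rows are i.i.d. $N(0,I+\nu\nu^\top)$. This average is therefore a mixture of members of $H_0$. In case (A), $P_0$ itself belongs to $H_0$.

The average of $P_1$ is a mixture of two-class models whose index $t|\xi|^2/d$ is at least $\ell$ with probability tending to one. For any test of level $\alpha$, average the inequality
$$\mathbb E_1\psi\le c\,\mathbb E_0\psi+\mathbb E_0(L-c)_+$$
over $t$. By (4),
$$\limsup\operatorname{Pow}(k,\ell)\le c\alpha+\mathbb E(L_\infty-c)_+.$$
When $c$ is the Neyman–Pearson critical value, the right side is $\Phi(s-z_\alpha)$ or $\Pi_\alpha(s_1,s_2)$, as required.

*Parts 1 and 2.* Pass to a subsequence on which $\ell$ and the shifts converge in $[0,\infty]$. If the shifts have finite limits, we are in case (A), (B) or (C). Otherwise, fix a large $M$ and use monotonicity.

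- If $s\to\infty$, decrease $\ell$ until $s=M$.
- If $s_2\to\infty$, take $k=0$ and decrease $\ell$ until $s_2=M$.
- If $s_2$ is bounded and $s_1\to\infty$, decrease $k$ to $\lfloor M^2/q\rfloor$.

Each change leads to one of the three cases. Letting $M\to\infty$ shows that the power tends to one.

*Part 3.* Let $M\to\infty$ sufficiently slowly. If $k\ll n^{1/3}$, part 2 gives
$$\operatorname{Pow}(k,\ell)\le\operatorname{Pow}(k,1+Mn^{-1/3})\to\alpha.$$
If $k\gg n^{1/3}$, part 1 gives
$$\operatorname{Pow}(k,\ell)\ge\operatorname{Pow}(k,1-Mn^{-1/3})\to1.\qquad\square$$

### Proof of Theorem 2

The labeled observations form a sample of size $k$ with target index $\ell\sqrt{k/n}$. If $k\to\infty$, Theorem 1 and monotonicity give
$$\operatorname{Pow}_{\rm lab}=\Phi\big(k\ell/\sqrt{2n}-z_\alpha\big)+o(1).\tag{5}$$

Suppose $n^{1/4}\ll k\ll n^{1/2}$. Take $\ell=1+\eta$ with $\max(1/k,n^{-1/3})\ll\eta\ll n^{-1/4}$. Then $s_1\to\infty$ and $s_2\to0$. Theorem 1 and (5) give the three limits.

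Suppose $k=O(n^{1/4})$ and $\operatorname{Pow}_{\rm unl}\to\alpha$. Part 2 of Theorem 1 forces $(\ell-1)_+=o(n^{-1/4})$. With $\eta=\max(\ell-1,n^{-0.3})$, it also gives $\operatorname{Pow}(k,\ell)\le\operatorname{Pow}(k,1+\eta)\to\alpha$.

Suppose $\liminf k/\sqrt n>0$ and $\operatorname{Pow}_{\rm lab}\to\alpha$. By (5), $k\ell/\sqrt n\to0$. Hence $\ell\to0$ and $s\to0$, so $\operatorname{Pow}(k,\ell)\to\alpha$.

If $n^{1/4}\ll k\ll n^{1/2}$ fails, then $k$ satisfies one of the last two conditions along a subsequence. This proves necessity. $\square$

### Proof of Theorem 3

Put $\ell_*=(1+k^2/(2z^2n))^{-1/2}$. For $k>0$, this solves $s=z$, and $s/\ell$ increases in $\ell$.

At $\ell=(1-\delta)\ell_*$, part 1 of Theorem 1 applies with $s\le(1-\delta)z$. The power is therefore eventually below $\gamma$.

For $\ell=(1+\delta)\ell_*$, pass to a subsequence on which $\ell_*$ converges. If its limit is $1$, part 2 gives power tending to one. Otherwise, decrease $\delta$ so that $\ell$ stays bounded away from $1$ from below. Then part 1 applies with $s\ge(1+\delta)z$, and the power eventually exceeds $\gamma$.

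Hence $r(n,k)^4\sim\ell_*^2d/n$, which is the stated formula. It gives $r(n,0)^4\sim d/n$ and, for $k\to\infty$, $r(k,k)^4\sim2z^2d/k^2$. The comparison follows from
$$n+\frac{k^2}{2z^2}\le2\max\Big\{n,\frac{k^2}{2z^2}\Big\},$$
with equality when the two terms are equal. $\square$
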